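\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cf}{\mathbin{\Box\kern-0.2em{\rightarrow}}}
\newcommand{\emcf}{\mathbin{\Diamond\kern-0.2em{\rightarrow}_{\exists}}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\kripke}{\mathcal{K}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\past}[1]{\langle #1\rangle}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\sync}{sync}
\DeclareMathOperator{\key}{key}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\diff}{diff}

\title{$\omega$-Regular Properties as Counterfactuals:\\
Completeness of Subset Similarity on Input-Driven Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic YLTL of Finkbeiner and Siber specifies explainability by adding
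knowledge and Lewis' counterfactuals to LTL. Unlike its predecessor, it has no
propositional quantifiers. We ask which properties of traces its
counterfactuals can define. We consider finite systems whose traces correspond
one-to-one to the infinite words over an input alphabet of at least two
letters, and measure similarity by inclusion between sets of changed inputs. On
every such system, YLTL defines exactly the $\omega$-regular properties. A
single counterfactual between two past LTL formulas, evaluated at different
times, is enough, and no auxiliary proposition is needed. Hence, on each such
system, knowledge and nested counterfactuals can be eliminated. Boolean
combinations of top-level counterfactuals between LTL formulas still define all
$\omega$-regular obligation properties. On the system with one input
proposition and no outputs, however, they miss an $\omega$-regular persistence
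property.
\end{abstract}

\section{Introduction}

An explanation for the behavior of a reactive system often says what would have
happened under different inputs. Finkbeiner and Siber~\cite{FS25} build their
specification logic YLTL on this observation. It combines linear temporal logic
(LTL) with a knowledge operator and with the counterfactual $\varphi\cf\psi$ of
Lewis~\cite{Lewis73}, and it has a decidable model-checking problem. Their
earlier logic~\cite{FS23} allowed counterfactuals only at the top level, but
reached all $\omega$-regular properties through propositional quantifiers. They
describe the move to YLTL as a trade: free nesting of operators is gained, and
the $\omega$-regular properties are lost.

This suggests a question: \emph{which properties of a trace can be defined by
speaking only about the traces similar to it?} We study it for the subset
similarity relation used in the examples of~\cite{FS25}, which compares sets of
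changed inputs by inclusion. We consider \emph{input-driven} systems: finite
systems with at least two input letters, in which every input sequence yields
exactly one trace. These include deterministic Mealy machines and the hiring
system of~\cite{FS25}. In this setting nothing is lost. Every $\omega$-regular
property is defined by a formula
\[
  \theta[\,c:=(\varphi\cf\psi)\,]\enspace,
\]
where $\varphi$ and $\psi$ are past LTL formulas and $\theta$ is an LTL formula
with a placeholder $c$, which may occur several times. All three formulas use
only the inputs of the system, even if there is just one input proposition.

\paragraph*{Counterfactuals as Quantifiers.}
A counterfactual quantifies over traces, so one would like to use it to guess
the run of an automaton. But there is no spare proposition on which to write
the run. The guess has to be written over the input, and a `Would'
counterfactual cannot tell whether the letters it writes were there before. For
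a property such as parity, every letter matters. We get around this by
splitting the result of the automaton into two masked shares. With a suitable
mask, each share is insensitive to some letter in every block of the input, and
that letter can be overwritten to certify the share.

\paragraph*{Completeness and Its Limits.}
The two shares are recombined by the temporal operators around the
counterfactual. It is natural to ask whether these are needed, since the
logic of~\cite{FS23} does not allow them. The answer follows the hierarchy of
Manna and Pnueli~\cite{MP90}. They are not needed for safety, guarantee and
obligation properties. For persistence and recurrence properties they cannot in
general be avoided, as long as the counterfactuals have LTL arguments.

\paragraph*{Contributions.}
For input-driven systems with subset similarity, we prove the following.
\begin{itemize}
\item YLTL defines exactly the $\omega$-regular properties, and one unnested
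counterfactual subformula suffices (Theorem~\ref{thm:complete}). On each fixed
system, this eliminates knowledge and nesting, and captures the formulas of
$\mathrm{FO}[<,E]$ with one free variable (Corollary~\ref{cor:collapse}).
\item Boolean combinations of top-level counterfactuals between LTL formulas
define all $\omega$-regular obligation properties
(Theorem~\ref{thm:obligation}).
\item With one input proposition and no outputs, these Boolean combinations
miss an $\omega$-regular persistence property (Theorem~\ref{thm:persistence}).
\end{itemize}

\section{Preliminaries}

We fix the system model, recall the semantics of counterfactuals, and list the
classical results that we use.

\subsection{Input-Driven Systems}

Let $\kripke$ be a finite Kripke structure over the propositions $\mathit{AP}$
with one initial state, and let $\Pi(\kripke)$ be its set of traces
$\pi=\pi[0]\pi[1]\ldots$ Fix a set $A\subseteq\mathit{AP}$ of \emph{inputs}.
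The other propositions are \emph{outputs}. We call $\kripke$
\emph{input-driven} if there is an alphabet $\Sigma\subseteq 2^A$ with
$|\Sigma|\ge2$ such that
\[
  \pi\mapsto(\pi[1]\cap A)(\pi[2]\cap A)\ldots
\]
is a bijection from $\Pi(\kripke)$ to $\Sigma^\omega$. We identify each trace
with its input word. Thus the letters of a word are numbered from $1$, position
$0$ belongs to the initial state, and $w[1..i]$ is the prefix of length $i$.

For words $w,u$ over $\Sigma$ of the same finite or infinite length, let
$\diff(w,u)$ be the set of pairs $(p,i)$ such that $w[i]$ and $u[i]$ disagree
on $p\in A$. \emph{Subset similarity} and its intervals are given by
\[
  v\le_w u\ \text{ iff }\ \diff(w,v)\subseteq\diff(w,u)\enspace,\qquad
  [w,u]=\{v\mid v\le_w u\}\enspace.
\]
Every word in $[w,u]$ agrees with $w$ at all positions where $u$ does.
Replacing some letters of $u$ by the corresponding letters of $w$ gives a word
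in $[w,u]$.

\subsection{Temporal Logic with Counterfactuals}

LTL includes past operators. We write $\G$ and $\F$ for `Globally' and
`Eventually', and a \emph{past} formula has no future operators.
YLTL~\cite{FS25} adds synchronous perfect-recall knowledge and counterfactuals
for each agent. We assume that some agent uses subset similarity and omit its
name. Other agents may use any similarity relation given by an LTL formula over
triples of traces.

Fix a position $i$ and call $u\in\Sigma^\omega$ a \emph{$\varphi$-word} if
$u,i\models\varphi$. Under subset similarity, the semantics of `Would' and
`Existential Might' from~\cite{FS25} read as follows.
\begin{itemize}
\item $w,i\models\varphi\cf\psi$ iff there is no $\varphi$-word, or there is a
$\varphi$-word $u$ such that every $\varphi$-word in $[w,u]$ is a $\psi$-word.
\item $w,i\models\varphi\emcf\psi$ iff there is a $\varphi$-word $u$ such that,
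for every $\varphi$-word $v\in[w,u]$, the interval $[w,v]$ contains a
$(\varphi\land\psi)$-word.
\end{itemize}
In both cases we call $u$ a \emph{witness} for $w$. The remaining two
counterfactuals, `Might' and `Universal Would', are the duals
$\lnot(\varphi\cf\lnot\psi)$ and $\lnot(\varphi\emcf\lnot\psi)$.

\subsection{Regular and Star-Free Properties}

A formula \emph{defines} the set of pairs $(w,i)$ at which it holds. Its
\emph{language} is the set of words on which it holds at position $0$. A set
$R\subseteq\Sigma^\omega\times\mathbb N$ is \emph{$\omega$-regular} if the
language $\{w[1..i]\,\#\,w[i+1]w[i+2]\ldots\mid(w,i)\in R\}$ is.
Equivalently, $R$ is defined by a formula of monadic second-order logic (MSO)
with one free position variable. It makes no difference whether this formula
may mention outputs, since they are MSO-definable from the inputs.

We use the following standard facts; see~\cite{DG08,PP04} for proofs.
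\begin{enumerate}
\item[(F1)] A language $X\subseteq\Sigma^*$ is star-free iff it is definable in
$\mathrm{FO}[<]$ iff it is regular and \emph{aperiodic}: for some $n$ and all
words $x,z,x'$, we have $xz^nx'\in X$ iff
$xz^{n+1}x'\in X$~\cite{Sch65,MP71}. In this case there is a past LTL formula
$\past{X}$ over $A$ that holds at $(w,i)$ iff $w[1..i]\in X$.
\item[(F2)] On infinite words, every $\mathrm{FO}[<]$ formula with one free
variable is equivalent to an LTL formula~\cite{Kamp68}. For every LTL formula
and all large $n$, replacing a factor $z^n$ by $z^{n+1}$ does not affect its
truth at position $0$.
\item[(F3)] Every $\omega$-regular language $L$ is accepted by a deterministic
Muller automaton~\cite{McN66}. There is also a morphism $h$ from $\Sigma^+$ to
a finite semigroup such that $x_1x_2\ldots\in L$ iff $x_1'x_2'\ldots\in L$
whenever $h(x_t)=h(x'_t)$ for all $t$~\cite{Buchi62}. Taking products, one $h$
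serves finitely many languages.
\item[(F4)] Every nonempty finite semigroup $T$ has an idempotent $\epsilon$
such that $\epsilon T\epsilon$ is a group with identity $\epsilon$. Any
idempotent in the minimal ideal has this property.
\end{enumerate}
We also use the Lov\'asz local lemma~\cite{EL75,AS16}. Suppose that each of
finitely many events has probability at most $p$ and is mutually independent of
all but at most $d$ of the others. If $\mathrm{e}\,p\,(d+1)\le1$, then with
positive probability none of them occurs.

\section{In-Depth Example}

Let $\kripke_2$ be the input-driven system with $\mathit{AP}=A=\{p\}$. We write
its letters as $0$ and $1$. Let $\mathit{zero}$ and $\mathit{alt}$ be LTL
formulas with the languages $\{0^\omega\}$ and $\{(01)^\omega\}$, and consider
\[
  \lnot\big((\mathit{zero}\lor\mathit{alt})\cf\mathit{zero}\big)
\]
at position $0$. The only possible witness is $0^\omega$. It fails to be one
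exactly if $(01)^\omega\in[w,0^\omega]$. So the formula says that $p$ holds at
the positions $2,4,6,\ldots$, which LTL cannot express~\cite{Wolper83}. The
presence of other traces is essential here. In a system whose only trace is
$0^\omega$, `Would' is material implication, and the even positions are not
definable.

It is less clear how to say that the number of $1$s so far is even. If $u$ is a
witness of $\varphi\cf\psi$ for $w$, then it is also one for every
$w'\in[w,u]$, because $[w',u]\subseteq[w,u]$. A witness that changes a letter
of the prefix therefore works for prefixes of both parities. The way out is to
write the parity as the sum of two shares: the parity on the even positions and
the parity on the odd positions. Each share ignores half of the word, so a
witness for it is free to write there.

For a general automaton the letters do not commute, and the result does not
split in this way. Instead, we choose an auxiliary bit $Y(w)$, computed by
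summing random tags along the run, and write the acceptance bit as
\[
  \mathit{accept}(w)=\big(\mathit{accept}(w)+Y(w)\big)+Y(w)\pmod 2\enspace.
\]
For a good choice of tags, both summands have a letter to spare in every block.
Which letter it is depends on the word and on the summand.

\section{The Expressive Power of Counterfactuals}

We fix an input-driven system with alphabet $\Sigma$. We first construct the
shares, then show how a witness certifies their values, and finally derive the
three theorems.

\subsection{Masking an Automaton}\label{sec:mask}

Let $(Q,q_0,\delta)$ be a complete deterministic finite automaton (DFA) over
$\Sigma$. We use the finite sets
\[
  P=\mathbb F_2^{\,Q}\enspace,\qquad \Fc=\{0,1\}\times P\times P\enspace,\qquad
  \Lambda=\{0,1\}\times\{0,1\}\times\Fc
\]
of \emph{potentials}, \emph{forecasts} and \emph{labels}. Given a length
$\ell$, a \emph{block} is a word in $\Sigma^\ell$, and a \emph{block word} is a
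nonempty finite sequence of blocks. A map $y\colon\Sigma^\ell\to P$ lets us
pull a potential $\tau$ back through a block $x$:
\[
  \pre(x,\tau)(q)=\tau(\delta(q,x))+y(x)(q)\enspace.
\]
For block words, put
$\pre(x_1\ldots x_k,\tau)=\pre(x_1,\pre(x_2\ldots x_k,\tau))$. By induction on
the number of blocks, every block word $x$ satisfies
\begin{equation}\label{eq:shares}
  \pre(x,\tau)(q)=\tau(\delta(q,x))+\pre(x,0)(q)\enspace.
\end{equation}
The two shares are $\pre(x,\tau)(q_0)$ and $\pre(x,0)(q_0)$. The next lemma
says that we can give a block any label by changing one letter, without
affecting the pullback of a given potential.

\begin{lemma}\label{lem:mask}
There are a power of two $\ell\ge|\Fc||P|+2$ and maps
$y\colon\Sigma^\ell\to P$ and $\lambda\colon\Sigma^\ell\to\Lambda$ with the
following property. For all $x\in\Sigma^\ell$, $\tau\in P$ and $m\in\Lambda$
there is a position $j$ such that every block $x'$ that differs from $x$
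exactly at position $j$ satisfies
\[
  \pre(x',\tau)=\pre(x,\tau)\qquad\text{and}\qquad\lambda(x')=m\enspace.
\]
\end{lemma}

\begin{proof}
Choose the pairs $(y(x),\lambda(x))$ independently and uniformly. Let
$E_{x,\tau,m}$ be the event that no position works for $(x,\tau,m)$. Once
$y(x)$ is fixed, the requirement for position $j$ prescribes exactly one pair
$(y(x'),\lambda(x'))$ for each of $|\Sigma|-1$ blocks $x'$. Different positions
concern disjoint sets of blocks. Hence
\[
  \Pr[E_{x,\tau,m}]=(1-\varepsilon)^\ell\enspace,\qquad\text{where }
  \varepsilon=(|P||\Lambda|)^{-(|\Sigma|-1)}
\]
does not depend on $\ell$. The event is determined by the choices at blocks
within Hamming distance $1$ of $x$. It is therefore mutually independent of all
events whose block has distance more than $2$ from $x$. At most
$|P||\Lambda|(\ell|\Sigma|)^2$ events remain, counting $E_{x,\tau,m}$ itself.
For all large $\ell$ we have
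$\mathrm{e}\,(1-\varepsilon)^\ell\,|P||\Lambda|(\ell|\Sigma|)^2\le1$, and the
local lemma applies.
\end{proof}

We fix such $\ell$, $y$ and $\lambda$, and write
$\lambda(x)=(\sync(x),\key(x),\nxt(x))$. Since $|\Sigma|\ge2$, every label is
the label of some block.

\subsection{Certificates}\label{sec:cert}

In a certificate, each block announces what the next block will do. Let
$u=u_1\ldots u_k$ be a block word and $f\in\Fc$ an initial forecast. The
\emph{forecasts of $u$} are $f_1=f$ and $f_{t+1}=\nxt(u_t)$. We write
$f_t=(\kappa_t,\alpha_t,\beta_t)$ and say that block $t$
\begin{itemize}
\item is \emph{synchronized} if $\sync(u_t)=t\bmod2$;
\item is \emph{well-formed} if it is synchronized, $\key(u_t)=\kappa_t$, and
$\alpha_{t+1}=\beta_t$;
\item \emph{fits} if $\pre(u_t,\beta_t)=\alpha_t$.
\end{itemize}
For fixed $f$ and $t$, these conditions depend only on blocks $t-1$ and $t$. We
define four sets of block words:
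\begin{itemize}
\item $S$: all blocks are synchronized.
\item $B_f$: all blocks are well-formed.
\item $B_{f,\tau}$: all blocks are well-formed, and $\beta_k=\tau$, where $k$
is the number of blocks.
\item $D_f$: some block does not fit, all blocks before it are well-formed, and
all blocks after it are synchronized.
\end{itemize}
The words of $B_f$ will be our witnesses, and the words of $D_f$ will expose
wrong announcements. The definitions count positions modulo $2\ell$, which LTL
cannot do in general. This is why $\ell$ is a power of two.

\begin{lemma}\label{lem:starfree}
The languages $S$, $B_f$, $B_{f,\tau}$ and $D_f$ are star-free. So are their
restrictions to words with an even number of blocks.
\end{lemma}

\begin{proof}
Let $X$ be one of these languages. Annotate each letter of a word with its
position modulo $2\ell$. Membership in $X$ is a first-order property of the
annotated word, because the annotation gives the block boundaries and the
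parity of the block indices. So $X$ is regular. Take $n\ge6\ell$ large enough
to witness the aperiodicity of this first-order property. By (F1), it suffices
to show that $xz^nx'\in X$ iff $xz^{n+1}x'\in X$.

Suppose that $2\ell$ divides $|z|$. Then all copies of $z$ receive the same
annotation, and $x'$ receives the same annotation in both words. The
equivalence follows from the choice of $n$.

Otherwise $|z|=2^ab$, where $b$ is odd and $2^a$ divides $\ell$. Then $b\ell$
is a multiple of $|z|$. Two blocks inside $z^n$ whose indices differ by $b$ are
therefore equal, and since $b$ is odd, one of them is not synchronized. The
factor $z^n$ contains at least $6|z|-1\ge3b+1$ consecutive blocks, hence blocks
with indices $t$, $t+b$, $t+2b$ and $t+3b$ for some $t$. At least two of these
are not synchronized. A word of $X$ has at most one such block, so neither word
is in $X$.
\end{proof}

\begin{lemma}\label{lem:cert}\leavevmode
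\begin{enumerate}
\item[(a)] Let $f=(\kappa,\alpha,\beta)$, $u\in B_{f,\tau}$ and $|w|=|u|$. If
$[w,u]\cap D_f=\emptyset$, then $\pre(w,\tau)=\alpha$.
\item[(b)] Let $w=w_1w_2\ldots$ be a nonempty finite or infinite sequence of
blocks, and let $\tau_1,\tau_2,\ldots$ be potentials with
$\tau_t=\pre(w_t,\tau_{t+1})$ for every block $w_t$. There are a forecast
$f=(\kappa,\tau_1,\tau_2)$ and a sequence $u=u_1u_2\ldots$ with as many blocks
as $w$ such that, for every block index $k$,
\[
  u_1\ldots u_k\in B_{f,\tau_{k+1}}\qquad\text{and}\qquad
  [w_1\ldots w_k,\,u_1\ldots u_k]\cap D_f=\emptyset\enspace.
\]
\item[(c)] For all $f$ and $k\ge2$, both $S$ and $D_f$ contain a word with $k$
blocks.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u$ have $k$ blocks and the forecasts $(\kappa_t,\alpha_t,\beta_t)$.
For $t\le k$, replace block $t$ of $u$ by block $w_t$ of $w$. The resulting
word $v$ lies in $[w,u]$. Its blocks before $t$ are well-formed, its blocks
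after $t$ are synchronized, and its $t$-th forecast is that of $u$. As
$v\notin D_f$, block $t$ of $v$ fits, so $\pre(w_t,\beta_t)=\alpha_t$. This
holds for every $t$. Since $\beta_t=\alpha_{t+1}$ and $\beta_k=\tau$, we get
$\pre(w,\tau)=\alpha_1=\alpha$.

(b) For each block $w_t$, put $f_t=(1-\key(w_t),\tau_t,\tau_{t+1})$. If $w$ has
a last block $w_n$, put $f_{n+1}=(0,\tau_{n+1},\tau_{n+1})$. Let $f=f_1$. Apply
Lemma~\ref{lem:mask} to $w_t$, $\tau_{t+1}$ and the label
\[
  m_t=(t\bmod2,\ 1-\key(w_t),\ f_{t+1})
\]
to obtain a position $j_t$. Let $u_t$ be any block that differs from $w_t$
exactly at $j_t$. Then $\lambda(u_t)=m_t$, so the forecasts of $u$ are the
$f_t$, and $u_1\ldots u_k\in B_{f,\tau_{k+1}}$.

Now let $v\in[w_1\ldots w_k,u_1\ldots u_k]$. Each block $v_t$ either equals
$w_t$, or differs from it exactly at $j_t$ and then has label $m_t$. In both
cases
\begin{equation}\label{eq:fit}
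  \pre(v_t,\tau_{t+1})=\tau_t\enspace.
\end{equation}
We claim that if the blocks of $v$ before $t$ are well-formed, then the $t$-th
forecast of $v$ is $f_t$. This is clear for $t=1$. If the $t$-th forecast is
$f_t$ and block $t$ is well-formed, then $\key(v_t)=1-\key(w_t)$. So
$v_t\ne w_t$, its label is $m_t$, and the next forecast is $f_{t+1}$. This
proves the claim. By~\eqref{eq:fit}, every block of $v$ that is preceded only
by well-formed blocks fits. Hence $v\notin D_f$.

(c) The statement for $S$ holds because every label occurs. Let
$f=(\kappa,\alpha,\beta)$ and take a block $x_2$ with $\sync(x_2)=0$. The two
constant potentials have different pullbacks through $x_2$, so
$\pre(x_2,\gamma)\ne\beta$ for some $\gamma$. Take $x_1$ with label
$(1,\kappa,(0,\beta,\gamma))$. In $x_1x_2$, the first block is well-formed and
the second does not fit. Append $k-2$ synchronized blocks.
\end{proof}

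\subsection{Expressive Completeness}

A counterfactual between past formulas can test the condition that appears in
Lemma~\ref{lem:cert}.

\begin{lemma}\label{lem:past}
Let $B,D\subseteq\Sigma^*$ be star-free, $\varphi=\past{B\cup D}$ and
$\psi=\lnot\past{D}$. If $B\cup D$ contains a word of length $i$, the following
are equivalent:
\begin{enumerate}
\item[(i)] $w,i\models\varphi\cf\psi$;
\item[(ii)] $w,i\models\varphi\emcf\psi$;
\item[(iii)] some $x\in B$ of length $i$ satisfies
$[w[1..i],x]\cap D=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given (iii), the word $x\,w[i+1]w[i+2]\ldots$ is a witness for (i). Given (i),
there is a witness because a $\varphi$-word exists, and it is also a witness
for (ii).

Let $u$ be a witness for (ii). Among the $\varphi$-words $v\in[w,u]$, choose
one whose prefix $x=v[1..i]$ is minimal for $\le_{w[1..i]}$. Every word in
$[w[1..i],x]$ extends by $w[i+1]w[i+2]\ldots$ to a word in $[w,u]$. So $x$ is
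the only word of $B\cup D$ in $[w[1..i],x]$. The interval $[w,v]$ contains a
$(\varphi\land\psi)$-word, whose prefix of length $i$ must then be $x$. Thus
$x\in B\setminus D$, which gives (iii).
\end{proof}

We now let one counterfactual ask a different question at each time step. Its
truth values form a stream that contains a clock and all the shares.

\begin{lemma}\label{lem:stream}
For every DFA $(Q,q_0,\delta)$ over $\Sigma$ there are past LTL formulas
$\varphi,\psi$ over $A$, and $\mathrm{FO}[<]$ formulas $\mathit{state}_q(i)$
for $q\in Q$ over $A$ and one more predicate $c$, with the following property.
On every word $w$, if $c$ is interpreted by $\varphi\cf\psi$, or by
$\varphi\emcf\psi$, then $\mathit{state}_q(i)$ holds iff
$\delta(q_0,w[1..i])=q$.
\end{lemma}

\begin{proof}
Since $|\Fc||P|\le\ell-2$, we can assign distinct odd numbers
$r(f,\tau)\in\{3,5,\ldots,2\ell-3\}$ to the pairs $(f,\tau)\in\Fc\times P$. For
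$0\le r<2\ell$, let
\[
  (B^r,D^r)=
  \begin{cases}
    (S,\emptyset)&\text{if } r\in\{0,1\},\\
    (B_{f,\tau},D_f)&\text{if } r=r(f,\tau),\\
    (\emptyset,S)&\text{otherwise},
  \end{cases}
\]
with all languages restricted to an even number of blocks. By
Lemma~\ref{lem:starfree}, the languages $B=\bigcup_rB^r\Sigma^r$ and
$D=\bigcup_rD^r\Sigma^r$ are star-free. Define $\varphi$ and $\psi$ as in
Lemma~\ref{lem:past}. By Lemma~\ref{lem:cert}(c), $B\cup D$ contains a word of
each length at least $2\ell$.

Let $i$ be a positive multiple of $2\ell$ and $0\le r<2\ell$. For both
interpretations of $c$, Lemma~\ref{lem:past} gives
\[
  c(i+r)\quad\text{iff}\quad
  [w[1..i],u]\cap D^r=\emptyset\text{ for some $u\in B^r$ of length $i$}\enspace.
\]
So $c(i+r)$ is true for $r\in\{0,1\}$, and false for $r=2\ell-1$ and for all
even $r\ge2$. It follows that the positive multiples of $2\ell$ are defined by
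the first-order formula $i\ge2\ell\land c(i)\land c(i+1)$.

Let $i$ be such a multiple and $\tau\in P$. Pull $\tau$ back through the blocks
of $w[1..i]$ and apply Lemma~\ref{lem:cert}(b). This shows that
$c(i+r(f,\tau))$ holds for some $f$. By Lemma~\ref{lem:cert}(a), every such $f$
has the middle component $\pre(w[1..i],\tau)$. Hence the bits
$c(i),\ldots,c(i+2\ell-1)$ determine $\pre(w[1..i],\tau)$ for all $\tau$. Let
$1_q$ be the indicator function of $q$. By~\eqref{eq:shares},
\[
  \delta(q_0,w[1..i])=q\quad\text{iff}\quad
  \pre(w[1..i],1_q)(q_0)\ne\pre(w[1..i],0)(q_0)\enspace.
\]
This defines the state at the positive multiples of $2\ell$ in first-order
logic. The state at position $0$ is $q_0$. At any other position, the state is
determined by the state at the preceding multiple of $2\ell$ and the fewer than
$2\ell$ letters read since.
\end{proof}

\begin{theorem}[Expressive Completeness]\label{thm:complete}
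On an input-driven system with subset similarity, the following are equivalent
for $R\subseteq\Sigma^\omega\times\mathbb N$.
\begin{enumerate}
\item[(1)] $R$ is $\omega$-regular.
\item[(2)] There are past LTL formulas $\varphi,\psi$ over $A$ and an LTL
formula $\theta$ over $A\cup\{c\}$ such that both
$\theta[c:=(\varphi\cf\psi)]$ and $\theta[c:=(\varphi\emcf\psi)]$ define $R$.
\item[(3)] $R$ is definable in YLTL.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (2) implies (3). The semantics of YLTL quantifies over positions and
over traces in the $\omega$-regular set $\Pi(\kripke)$, and it compares traces
by MSO-definable relations. So every YLTL formula translates into MSO, and (3)
implies (1).

Assume (1). Take a deterministic Muller automaton for the marked language of
$R$, with $n$ states, initial state $z_0$ and transition function $\eta$. We
use the standard device of following all its runs in parallel. Define a DFA
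over $\Sigma$ whose states are pairs $(z,\rho)$, where $z$ is a state of the
Muller automaton and $\rho$ lists all $n$ states without repetition. It starts
in $z_0$ with any list. On a letter $\sigma$, it replaces $z$ by
$\eta(z,\sigma)$. For each index $j$, let $j^\sigma$ be the least $j'$ with
$\eta(\rho(j'),\sigma)=\eta(\rho(j),\sigma)$. The new list has
$\eta(\rho(j),\sigma)$ at index $j^\sigma$. Its remaining slots are filled with
the missing states in a fixed order.

Consider the run of the Muller automaton that reads $\#$ after position $i$.
For $k\ge i$, let $j_k$ be the index, in the list at position $k$, of its state
after reading $\#$ and the letters up to $k$. Then $j_i$ is determined by the
DFA state at $i$. The index $j_{k+1}$ is determined by $j_k$, the DFA state at
$k$, and $w[k+1]$. Moreover, $j_{k+1}\le j_k$, so the index changes fewer than
$n$ times. Given the run of the DFA, a first-order formula with free variable
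$i$ can guess the positions and values of these changes and verify the update
rule. It can then express which states occur infinitely often, and hence
whether $(w,i)\in R$.

Substitute the formulas $\mathit{state}_q$ of Lemma~\ref{lem:stream} for the
run of the DFA. By (F2), the resulting formula is equivalent to an LTL formula
$\theta$ over $A\cup\{c\}$. This gives (2).
\end{proof}

The construction is effective, since $y$ and $\lambda$ can be found by
exhaustive search. We have made no attempt to keep the formulas small.

Recall that $\mathrm{FO}[<,E]$~\cite{FZ17} quantifies over pairs of a trace and
a position, with the order along each trace and a predicate $E$ for equal
positions. Finkbeiner and Siber~\cite{FS25} translate YLTL into this logic. On
a fixed input-driven system we obtain a translation back.

\begin{corollary}\label{cor:collapse}
Fix an input-driven system with subset similarity, together with the
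observations and similarity relations of its agents. On this system, every YLTL
formula and every $\mathrm{FO}[<,E]$ formula with one free variable is
equivalent to a formula $\theta[c:=(\varphi\cf\psi)]$ as in
Theorem~\ref{thm:complete}. In particular, knowledge, `Universal Would' and
nested counterfactuals can be eliminated.
\end{corollary}

\begin{proof}
Quantifiers over $\Pi(\kripke)$ translate into set quantifiers, so formulas of
both logics define $\omega$-regular sets. Apply Theorem~\ref{thm:complete}.
\end{proof}

The resulting formula depends on the system. The corollary does not assert an
equivalence over all systems at once.

\subsection{Top-Level Counterfactuals}

A \emph{top-level formula} is a Boolean combination of counterfactuals
$\varphi\cf\psi$ and $\varphi\emcf\psi$ between LTL formulas. We evaluate it at
position $0$. This covers the two dual operators. It also covers LTL itself,
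because $\psi$ is equivalent to $\mathit{true}\cf\psi$.

An $\omega$-regular \emph{safety} property is the set of words on which some
DFA never reaches a designated absorbing state. An $\omega$-regular
\emph{obligation} property is a Boolean combination of these. An
$\omega$-regular \emph{persistence} property is the set of words with all but
finitely many prefixes in some regular language. Its complement is a
\emph{recurrence} property~\cite{MP90}.

\begin{theorem}[Obligation Properties]\label{thm:obligation}
On an input-driven system with subset similarity, every $\omega$-regular
obligation property $L\subseteq\Sigma^\omega$ is the language of a top-level
formula over $A$ whose only counterfactual operator is `Would'.
\end{theorem}

\begin{proof}
It suffices to treat a safety property $L$, given by a DFA with absorbing state
$\bot$. Apply Sections~\ref{sec:mask} and~\ref{sec:cert} to this DFA, and put
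\[
  \chi_f=\big(\G\F\past{B_f}\lor\F\past{D_f}\big)\cf\lnot\F\past{D_f}\enspace.
\]
The antecedent is satisfiable by Lemma~\ref{lem:cert}(c), and $B_f$ is closed
under nonempty block prefixes. So a word $w=w_1w_2\ldots$, cut into blocks,
satisfies $\chi_f$ iff there is a word $u=u_1u_2\ldots$ such that for all
$k\ge1$,
\[
  u_1\ldots u_k\in B_f\qquad\text{and}\qquad
  [w_1\ldots w_k,u_1\ldots u_k]\cap D_f=\emptyset\enspace.
\]
For $b\in\mathbb F_2$, let $\xi_b$ be the disjunction of all $\chi_f$ with
$f=(\kappa,\alpha,\beta)$ and $\alpha(q_0)+\alpha(\bot)=b$. We show that $L$ is
the language of $\xi_0\land\xi_1$. Fix $w$ and put
\[
  g_k(\tau)=\pre(w_1\ldots w_k,\tau)(q_0)+\pre(w_1\ldots w_k,\tau)(\bot)\enspace.
\]
Since $\bot$ is absorbing, \eqref{eq:shares} gives
$g_k(\tau)=\tau(\delta(q_0,w_1\ldots w_k))+\tau(\bot)+g_k(0)$.

If $w\notin L$, then $\delta(q_0,w_1\ldots w_k)=\bot$ for some $k\ge1$, and
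$g_k$ is constant. By Lemma~\ref{lem:cert}(a), $\xi_b$ can hold only if $b$ is
this constant. So $\xi_0\land\xi_1$ fails.

If $w\in L$, then every $g_k$ takes both values. Fix $b$ and consider the
finite sequences $\tau_1,\ldots,\tau_{k+1}$ with $\tau_1(q_0)+\tau_1(\bot)=b$
and $\tau_t=\pre(w_t,\tau_{t+1})$ for all $t\le k$. There are such sequences of
every length, and they are closed under nonempty prefixes. K\"onig's lemma
yields an infinite one. By Lemma~\ref{lem:cert}(b), $w$ satisfies $\xi_b$.
\end{proof}

The theorem does not extend to the next level of the hierarchy. A
\emph{segment} is a word over $\{0,1\}$ that ends in $11$ and has no earlier
occurrence of $11$. It is \emph{odd} or \emph{even} according to its number of
$0$s. Every infinite word splits uniquely into segments, possibly followed by
an infinite remainder without $11$. Let
\[
  L_{\mathit{even}}=\{w\mid\text{the number of odd segments of $w$ is finite
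  and even}\}\enspace.
\]
This is an $\omega$-regular persistence property: all but finitely many
prefixes must contain an even number of completed odd segments.

\begin{theorem}[A Persistence Property]\label{thm:persistence}
On $\kripke_2$ with subset similarity, neither $L_{\mathit{even}}$ nor its
complement is the language of a top-level formula.
\end{theorem}

\begin{proof}
Fix a top-level formula. Its finitely many counterfactuals have
$\omega$-regular languages by Theorem~\ref{thm:complete}. Let $h$ be a morphism
for all of them as in (F3). Choose $n\ge1$ as in (F2) for all their antecedents
and consequents. Let $o=0^N11$, where $N\ge n+2$ is odd.

Let $E$ be the set of nonempty concatenations of even segments, and let
$T=h(E)$. By (F4), there is $e\in E$ such that $h(e)Th(e)$ is a group with
identity $h(e)$. Let $s$ be an even segment and $g=ese$. There is $z\in E$ with
$h(gz)=h(zg)=h(e)$. Writing $\sim$ for agreement on all the counterfactuals, we
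obtain for every finite word $x$ that
\begin{equation}\label{eq:absorb}
  x\,e\,s\,e^\omega\;=\;x\,g\,e^\omega\;\sim\;x\,g\,(zg)^\omega
  \;=\;x\,(gz)^\omega\;\sim\;x\,e^\omega\enspace.
\end{equation}

The word $w_k=(eo)^ke^\omega$ has exactly $k$ odd segments. We claim that each
of the counterfactuals $\chi$ satisfies
\begin{equation}\label{eq:mono}
  w_{k+1},0\models\chi\quad\text{implies}\quad w_k,0\models\chi\enspace.
\end{equation}
Then the truth value of each $\chi$ on $w_k$ is eventually constant in $k$, and
so is that of the whole formula. Membership of $w_k$ in $L_{\mathit{even}}$
alternates, which proves the theorem.

Let $\chi$ have antecedent $\varphi$ and consequent $\psi$, and suppose that it
holds on $w=w_{k+1}$. If it holds vacuously, it holds on every word. Otherwise
there is a witness $u$. For both operators, being a witness depends only on the
ordered set of $\varphi$-words in $[w,u]$ and on which of them satisfy $\psi$.
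Moreover, every $\varphi$-word in $[w,u]$ is again a witness.

Let $I$ consist of the positions of the $N-2$ inner zeros in the last copy of
$o$ in $w$. Choose a witness $u$ with as few $1$s in $I$ as possible. A word in
$[w,u]$ can have a $1$ in $I$ only where $u$ has one. So all $\varphi$-words in
$[w,u]$ agree with $u$ on $I$. There are two cases.
\begin{itemize}
\item Suppose that $u[j]=1$ for some $j\in I$. Obtain $w'$ from $w$ by setting
position $j$ to $1$. Then $[w',u]=\{v\in[w,u]\mid v[j]=1\}$. This set contains
all $\varphi$-words of $[w,u]$, and $\le_w$ and $\le_{w'}$ coincide on it. So
$u$ is a witness for $w'$.
\item Otherwise, all words in $[w,u]$ have the factor $0^{N-2}$ on $I$. Insert
one more $0$ there, and let $w'$ and $u'$ be the images of $w$ and $u$. The
insertion is an order isomorphism from $[w,u]$ onto $[w',u']$. It preserves
$\varphi$ and $\psi$ because $N-2\ge n$. So $u'$ is a witness for $w'$.
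\end{itemize}
In both cases $\chi$ holds on a word $w'=(eo)^k\,e\,s\,e^\omega$, where $s$ is
a segment with $N-1$ or $N+1$ zeros. This segment is even, so $w'\sim w_k$
by~\eqref{eq:absorb}. This proves~\eqref{eq:mono}.
\end{proof}

By Theorem~\ref{thm:complete}, one counterfactual under temporal operators does
define $L_{\mathit{even}}$. On $\kripke_2$, it is therefore strictly more
expressive than any number of top-level counterfactuals between LTL formulas.

\section{Related Work}

The closest works are those of Finkbeiner and Siber~\cite{FS23,FS25}, which
introduce the operators on traces and bound their expressiveness from above by
hyperlogics. Subset similarity on inputs also underlies temporal
causality~\cite{CFFHMS22}. Finkbeiner, Frenkel, Metzger and
Siber~\cite{FFMS24} show that $\omega$-regular effects have $\omega$-regular
causes. Carelli, Finkbeiner and Siber~\cite{CFS25} determine which classes of
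the Manna--Pnueli hierarchy are closed under taking causes. More recent work
adds quantification over causes to epistemic temporal logic~\cite{FFS25} and
studies $\omega$-regular sufficient reasons~\cite{FR26}. These results provide
upper bounds, closure properties and algorithms. We know of no earlier
expressive completeness result for counterfactuals over LTL.

In the propositional case, subset similarity is the order of Winslett's update
operator~\cite{Winslett88}, which Grahne~\cite{Grahne98} connected to
counterfactuals. Temporal equilibrium logic also minimizes traces pointwise,
under a different semantics. Its sets of models are
$\omega$-regular~\cite{CD11}, and Bozzelli and Pearce~\cite{BP16} study its
expressiveness. The classical routes from LTL to the $\omega$-regular
properties add grammar operators~\cite{Wolper83} or propositional
quantifiers~\cite{SVW87}. Thomas~\cite{Thomas82} showed that one existential
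set quantifier suffices for regular languages. Theorem~\ref{thm:complete} is an
analogue in which the guess has no track of its own.

Our proof borrows several ideas. The two shares are an instance of additive
secret sharing, and Dolev et al.~\cite{DGGK11} secret-share the states of
automata for cryptographic purposes. Writing a message by changing positions
unknown to the reader is the idea of wet paper codes~\cite{FGLS05}. A recent
preprint on generalized star height~\cite{OpenAI26} describes an affine
correction that hides the product over an interval, together with a finite
clock. This is close in spirit to our mask, although we use no result from that
work. The merging of runs in Theorem~\ref{thm:complete} is familiar from proofs
of McNaughton's theorem.

\section{Conclusion \& Outlook}

On input-driven systems with subset similarity, the counterfactuals of YLTL
recover the full power of propositional quantification. Nesting them adds no
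expressiveness there. Evaluating them at different times does: top-level
formulas cover the $\omega$-regular obligation properties, but in general not
the persistence and recurrence properties.

Three questions remain open. First, we do not know an exact characterization of
the languages of top-level formulas, or whether membership in this class is
decidable. Second, our blocks have length at least exponential in the number of
automaton states, and it is not clear how succinct the normal form can be.
Third, Lemma~\ref{lem:cert}(a) splices a block of one trace into another. This
can fail when inputs are constrained or when similarity also compares outputs.
It would be interesting to classify the finite systems on which completeness
survives.

\end{document}
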